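# Below √d queries, unitarily invariant tests of a quantum channel see only two spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The unitarity of a $d$-dimensional quantum channel $\mathcal E$ is unchanged by unitary pre- and post-processing, and coherent access estimates it at a cost independent of $d$. We determine which other quantities have both features. The answer involves only two spectra: that of the Jamiołkowski state and that of $\mathcal E(I/d)$.

Suppose that the spectra of two channels agree entrywise to within $\delta$, and place each channel between independent Haar-random unitaries. We prove that telling them apart takes $\Omega(\min\{\sqrt d,\delta^{-2/3}\})$ queries, even for adaptive coherent algorithms with unlimited ancillas. Both exponents are optimal.

This determines, up to a polynomial, the coherent query complexity of every decision problem with this invariance whose two cases are a constant distance apart. It also shows that a bounded invariant quantity admits dimension-free estimation exactly when, for large $d$, it is approximated by polynomials of bounded size in the moments of the two spectra. As an application, testing whether a channel is mixed-unitary requires $\Omega(\sqrt d)$ queries, even for unital channels of Kraus rank three.

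## 1 Introduction

Process tomography is too expensive for large devices, so benchmarking relies on a few figures of merit. A prominent one is the unitarity [1, 2, 3], which we take to be $\mathfrak u(\mathcal E)=\operatorname{tr}\mathfrak J(\mathcal E)^2$, where $\mathfrak J(\mathcal E)$ is the Jamiołkowski state. It measures the noise that remains however the input and output are recalibrated. Chen, Wang, Long and Ying [1] showed that estimating it to precision $\epsilon$ costs $\Theta(\epsilon^{-2})$ coherent queries, while incoherent access needs $\Omega(\sqrt d)$. We ask what else can be learned as cheaply.

**Problem statement.** Call a set of channels, or a function of a channel, *invariant* if it is preserved by $\mathcal E\mapsto\mathcal U\mathcal E\mathcal V$ for all unitary channels $\mathcal U,\mathcal V$. Examples are unitarity, Kraus rank, mixed-unitarity, the entanglement-breaking property and the channel capacities. An *invariant problem* asks us to decide between two disjoint nonempty invariant sets $\mathsf{Yes}$ and $\mathsf{No}$, with success probability $2/3$.

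Let $\alpha(\mathcal E)$ and $\beta(\mathcal E)$ be the decreasingly ordered spectra of $\mathfrak J(\mathcal E)$ and $\mathcal E(I/d)$. Define the *spectral distance*

$$\operatorname{sd}(\mathcal E,\mathcal F)=\max\{\|\alpha(\mathcal E)-\alpha(\mathcal F)\|_\infty,\ \|\beta(\mathcal E)-\beta(\mathcal F)\|_\infty\}.$$

The *gap* of a problem is the infimum of $\operatorname{sd}(\mathcal E,\mathcal F)$ over $\mathcal E\in\mathsf{Yes}$ and $\mathcal F\in\mathsf{No}$.

These spectra are suggested by the purity- and orthogonality-preservation indices $\mathfrak p,\mathfrak o$ of [1]. The proof of Theorem 1 there gives

$$\textstyle\sum_i\alpha_i^2=\mathfrak p-(1-\frac1d)\mathfrak o,\qquad \sum_i\beta_i^2=\frac1d\mathfrak p+(1-\frac1d)\mathfrak o .$$

So the two indices carry exactly the second moments of the two spectra.

For states, the spectrum labels the unitary orbit, and symmetry alone reduces invariant testing to spectrum testing [3, 4]. The Jamiołkowski spectrum does the same for unital qubit channels [5]. In general, however, the orbits of channels have about $d^4$ parameters, and the two spectra supply at most $d^2+d$. An algorithm may also choose its inputs and feed outputs back into the device.

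Earlier work treats individual tasks, such as unitarity [1, 3], certification [6, 7] and distinguishing unitary from depolarizing channels [1, 8, 9]. The local-test theorems [10, 11] remove access to a purifying system, and they leave the orbit parameters in place. We know of no earlier classification for channels. Classical precedents are the canonical testers for graphs [12] and for symmetric properties of distributions [13].

**Coherent and incoherent access.** We use the models of [1]. A coherent algorithm interleaves its queries with arbitrary operations on an unlimited ancilla. An incoherent algorithm may be adaptive and ancilla-assisted, but it measures everything after each query. All channels are trace-preserving maps on $d\times d$ matrices.

### 1.1 Our results

For an algorithm, let $p(\mathcal E)$ be its acceptance probability on $\mathcal U\mathcal E\mathcal V$, averaged over independent Haar-random $U,V$. The unitaries stay fixed across queries.

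**Theorem (Two spectra, see Section 4.2).** *Every coherent algorithm making $T$ queries satisfies*

$$|p(\mathcal E)-p(\mathcal F)|=O\big(T/\sqrt d+T^{3/2}\operatorname{sd}(\mathcal E,\mathcal F)\big)$$

*for all channels $\mathcal E,\mathcal F$.*

Section 3.2 shows that the resulting thresholds $\sqrt d$ and $\operatorname{sd}^{-2/3}$ are both attained. The theorem gives bounds for all invariant problems at once.

**Theorem (Classification, see Sections 3.1 and 4.3).** *Every invariant problem with gap $\delta$ obeys the following query bounds.*

| | Coherent access | Incoherent access |
|---|---|---|
| Upper bound | $O(\delta^{-2}\log(2/\delta))$, if $\delta>0$ | |
| Lower bound | $\Omega(\min\{\sqrt d,\delta^{-2/3}\})$ | $\Omega(\sqrt d)$ |

*If the two sets are a constant apart in Jamiołkowski trace distance, the coherent complexity lies between $\Omega(m^{1/2})$ and $O(m^4)$, where $m=\min\{d,1/\delta\}$.*

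The upper bound comes from one fixed non-adaptive experiment. Hence an invariant problem solvable with $T=o(\sqrt d)$ coherent queries is solved by this experiment with $O(T^3\log(2T))$ queries. The incoherent entry is a short reduction to [1].

**Applications.** Section 5 identifies all bounded invariant quantities that can be estimated at a cost independent of $d$. It also proves an $\Omega(\sqrt d)$ query lower bound for testing mixed-unitarity. Deciding that property from a classical description is NP-hard [14], whereas our bound holds with unlimited computation.

### 1.2 Overview of the techniques

**Upper bound.** Weak Schur sampling estimates both spectra. The examples that attain our thresholds use the one-sided rank test of [4].

**Lower bound.** We first replace the Haar unitaries by Gaussian matrices. This is a two-sided form of the comparison in [1, Lemma 2]; see also [15] and the related path-recording method [16]. The acceptance probability becomes a polynomial in a state $\rho$ on the output and the environment. The marginals of $\rho$ have spectra $\beta$ and $\alpha$, so we must show that this polynomial barely depends on anything else.

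We interpolate between two such states. Differentiating the unitary symmetry, as in a Schwinger–Dyson equation, expresses the derivative through a differential operator applied to the algorithm's final state. We bound its norm one query at a time.

That estimate is too weak on marginal eigenvalues below $T/d$. We therefore begin by replacing these eigenspaces with a maximally mixed state of very large dimension. A further Gaussian integration by parts shows that the algorithm cannot detect the replacement.

**Discussion.** The range between $\delta^{-2/3}$ and $\delta^{-2}$ cannot be narrowed in terms of the gap alone. Section 3.2 attains one end, and [1, Theorem 5] attains the other. We do not treat properties invariant only under conjugation, such as fidelity to the identity, or access to a dilation and its inverse. We do not claim that the mixed-unitary bound is tight.

## 2 Preliminaries

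We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_2$ for the Frobenius norm. The letter $C$ denotes absolute constants. For a matrix $Z$ on $B\otimes E$, its partial traces are $Z_B=\operatorname{tr}_EZ$ and $Z_E=\operatorname{tr}_BZ$.

### 2.1 Quantum channels

Let $V:A\to B_0\otimes E_0$ be a Stinespring isometry of $\mathcal E$, with $A=B_0=\mathbb C^d$ and $E_0=\mathbb C^{d^2}$. The state $\rho=VV^\dagger/d$ has norm $1/d$. Its marginals $\rho_B$ and $\rho_E$ have spectra $\beta(\mathcal E)$ and $\alpha(\mathcal E)$. The *distance* between two channels is the trace distance between their Jamiołkowski states.

### 2.2 Weak Schur sampling

On $n$ copies of a state with spectrum $x$, weak Schur sampling returns a Young diagram $\lambda$. It is distributed as the RSK shape of a word with $n$ independent letters drawn from $x$ [17, Fact 1.15]. We need two consequences.

**Estimation.** We have $|\mathbb E\lambda_k-nx_k|\le2\sqrt n$, and changing one letter changes $\lambda_k$ by at most $2$ [17, Theorem 1.4 and Proposition 2.2]. McDiarmid's inequality gives

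$$\Pr\big[\,|\lambda_k/n-x_k|>2/\sqrt n+\eta\,\big]\le2e^{-n\eta^2/2}.\tag{1}$$

**Rank test** [4]. The number of rows of $\lambda$ is the length of the longest strictly decreasing subsequence of the word. It never exceeds the rank. Suppose $k$ eigenvalues are at least $a$ and the others sum to at least $b$. Then $O(k/a+1/b)$ copies give more than $k$ rows with probability $0.9$. Indeed, wait for a letter above $k$, and then for $k,k-1,\dots,1$ in turn.

## 3 Upper bounds

### 3.1 One experiment for all invariant problems

**Theorem 1.** *An invariant problem with gap $\delta>0$ can be solved with $O(\delta^{-2}\log(2/\delta))$ non-adaptive coherent queries.*

*Proof.* Apply weak Schur sampling to $n$ copies of $\mathfrak J(\mathcal E)$, and separately to $n$ copies of $\mathcal E(I/d)$. For $k>3/\delta$, both the $k$th eigenvalue and $\lambda_k/n$ are below $\delta/3$. Apply (1) and a union bound to the other indices. With $n=O(\delta^{-2}\log(2/\delta))$, both spectra are estimated entrywise to within $\delta/3$ with probability $2/3$. Accept if some channel in $\mathsf{Yes}$ has spectra within $\delta/3$ of the estimates. ∎

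### 3.2 Attaining the two thresholds

**Theorem 2.** *Let $r$ be sufficiently large and $d=2r^4$.*

1. *There are channels with identical spectra whose orbits can be distinguished with $O(\sqrt d)$ queries.*
2. *There are channels at spectral distance $\delta=r^{-3}$ whose orbits can be distinguished with $O(\delta^{-2/3})$ queries.*

*Proof.* (1) A simple bipartite graph with $d$ edges defines an isometry $V|e\rangle=|\mathrm{left}(e)\rangle|\mathrm{right}(e)\rangle$. The two spectra of its channel are the two degree sequences divided by $d$.

For $\mathcal E$, take $2r$ disjoint stars with $r^3$ leaves each, with $r$ centers on each side. For $\mathcal F$, delete $r$ edges from each star, join every left center to every right center, and match the freed left leaves with the freed right leaves. The degrees are unchanged.

Choose one Haar-random input $\psi$. The output spectrum consists of the squared singular values of the biadjacency matrix with entries $\psi_e$. For $\mathcal E$ its rank is at most $2r$.

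For $\mathcal F$, Chebyshev's inequality shows that the following holds with probability $1-o(1)$. Each star has mass $(1+o(1))/(2r)$, and the central block and the matching each have mass $(1+o(1))/(2r^2)$. By Weyl's inequality, the output then has $2r$ eigenvalues of size at least $1/(4r)$. The matching contributes further eigenvalues of total mass at least $1/(4r^2)$. The rank test succeeds with $O(r^2)$ copies.

(2) Mix $r$ Weyl–Heisenberg unitaries uniformly. For the second channel, lower each weight by $r^{-3}$ and add $r$ further Weyl–Heisenberg unitaries of weight $r^{-3}$. Both channels are unital. The rank test on their Jamiołkowski states succeeds with $O(r^2)$ copies. ∎

## 4 Lower bounds

### 4.1 Prerequisites

Here and in Section 4.2, assume $1\le T\le c_0\sqrt d$ for a small absolute constant $c_0$, and put $\tau=T/d$. Call a state $\rho$ on a finite-dimensional space $Y$ *flat* if $\|\rho\|\le1/d$.

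Let $G:A\to Y$ have independent centered complex Gaussian columns with flat covariance $\rho$. We consider vector-valued polynomials of degree at most $T$ in the entries $G_{ya}$, without complex conjugates. Their inner product is $\langle u,v\rangle=\mathbb E\langle u(G),v(G)\rangle$. The derivatives $\partial_{ya}$ are formal, so they also make sense outside the support of $\rho$.

By Gaussian integration by parts, the adjoint of multiplication by $G_{ya}$ is

$$\textstyle\nabla_{ya}=\sum_{y'}\rho_{y'y}\,\partial_{y'a}.$$

If $u=\sum_a|a\rangle u^a$ has a register $A$, then $Gu=\sum_{y,a}|y\rangle G_{ya}u^a$. The adjoint of this operation is $G^*v=\sum_{y,a}|a\rangle\nabla_{ya}v^y$.

**Lemma 1.**

(i) *In an eigenbasis of $\rho$, $\sum_{y,a}\rho_{yy}\|\partial_{ya}u\|^2\le T\|u\|^2$. In any orthonormal basis, $\sum_{y,a}\|\nabla_{ya}u\|^2\le\tau\|u\|^2$.*

(ii) *With $\mu,\nu$ ranging over pairs $(y,a)$,*

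$$\Big\|\sum_\mu G_\mu u_\mu\Big\|^2=\sum_{y,y',a}\rho_{y'y}\langle u_{ya},u_{y'a}\rangle+\sum_{\mu,\nu}\langle\nabla_\nu u_\mu,\nabla_\mu u_\nu\rangle .$$

*Call these sums the direct term and the exchange term. The exchange term is at most $T$ times the direct term in absolute value.*

(iii) *Let $Y=Y_1\otimes Y_2$ and $M=\operatorname{tr}_{Y_2}\rho+\tau I$. Then*

$$\Big\|\sum_j\langle j|_{Y_1}Gu_j\Big\|^2\le\sum_k\Big\|\sum_j(M^{1/2})_{jk}u_j\Big\|^2 .$$

*In particular, $\|Gu\|^2\le(1+\tau)\|u\|^2$.*

*Proof.* (i) The first sum equals $\langle u,\sum G_{ya}\partial_{ya}u\rangle$, and homogeneous parts of different degrees are orthogonal. The second bound follows from $\rho^2\preceq\rho/d$.

(ii) Use $[\nabla_{ya},G_{y'a'}]=\rho_{y'y}\delta_{aa'}$. In an eigenbasis, with eigenvalues $\rho_\mu$, Cauchy–Schwarz bounds the exchange term by $\sum\rho_\mu\rho_\nu\|\partial_\nu u_\mu\|^2$. Now apply (i).

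(iii) Apply (ii) to each component $m$ of $Y_2$. The direct terms add up to $\sum(\operatorname{tr}_{Y_2}\rho)_{j'j}\langle u_j,u_{j'}\rangle$. The exchange terms add up to at most $\sum\|\nabla_{j'm,a'}u_j^a\|^2\le\tau\sum_j\|u_j\|^2$. ∎

The next lemma turns an algorithm into such a polynomial.

**Lemma 2.** *Fix a $T$-query coherent algorithm and finite-dimensional spaces $B\supseteq B_0$ and $E\supseteq E_0$. Put $Y=B\otimes E$. There are polynomials $Q_0,\dots,Q_T=Q$ with the following properties.*

1. *$Q_0$ is a constant unit vector, and $Q_{t+1}=W_{t+1}GQ_t$ for constant operators with $\|W_t\|^2\le1+\tau$.*
2. *$Q((U\otimes U')G)=\pi(U,U')Q(G)$ for a unitary representation $\pi$ of $\mathbb U(B)\times\mathbb U(E)$.*
3. *The function $f(\rho)=\mathbb E\|Q(G)\|^2$ satisfies $|f(VV^\dagger/d)-p(\mathcal E)|\le CT^2/d$ for every channel $\mathcal E$ with isometry $V$.*

*Proof.* Purify the algorithm and store the environment outputs untouched. Its acceptance probability is $\|q(V)\|^2$, where $q$ alternates $T$ copies of $V$ with fixed contractions.

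Let $X:B\to\mathbb C^d$ have independent complex Gaussian entries of variance $1/d$. Define $Q(G)=q((X\otimes I)G)$, regarded as a vector in the Hilbert space of polynomials in $X$. By Lemma 1(iii), each multiplication by $X$ has squared norm at most $1+\tau$. This gives (1). Property (2) follows because $XU$ has the law of $X$ and the environments are untouched.

For (3), if $\rho=VV^\dagger/d$ then $G$ has the law of $VX'$, where $X'$ is a $d\times d$ Gaussian matrix with the same normalization. It therefore suffices to compare $X'$ with a Haar unitary, and to do this twice.

Homogeneous polynomials of degree $T$ on $d\times d$ matrices split under $\mathbb U(d)\times\mathbb U(d)$ into inequivalent irreducibles indexed by $\lambda\vdash T$. By Schur's lemma, the Gaussian and Haar squared norms are proportional on each. The character $s_\lambda$ has Haar norm one. Wick's formula and the hook-content formula give its Gaussian squared norm as

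$$\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}d\Big)\in\big[1-T^2/d,\ e^{T^2/d}\big].\qquad∎$$

From now on $B$ and $E$ play symmetric roles, and every statement has a mirror image. Note that $\|Q_t\|\le C$ for every flat $\rho$.

### 4.2 Channels with nearby spectra

**Theorem 3.** *For every $T\ge1$, every $T$-query coherent algorithm and all channels $\mathcal E,\mathcal F$,*

$$|p(\mathcal E)-p(\mathcal F)|\le C\big(T/\sqrt d+T^{3/2}\operatorname{sd}(\mathcal E,\mathcal F)\big).$$

The claim is trivial for $T>c_0\sqrt d$, so we keep the assumption of Section 4.1. Take $N\ge d$ and set

$$B=B_0\oplus\mathbb C^N\oplus\mathbb C|\star\rangle,\qquad E=E_0\oplus\mathbb C^N\oplus\mathbb C|\star\rangle .$$

We call the summands $\mathbb C^N$ *dust* and write $\omega_B,\omega_E$ for their maximally mixed states. Every covariance below has marginals that vanish on $|\star\rangle$. In this section, $o(1)$ refers to $N\to\infty$, uniformly along our interpolations. The constants $C$ do not depend on $N$.

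Define

$$\mathcal R_BZ=\omega_B\otimes Z_E,\qquad \mathcal R_EZ=Z_B\otimes\omega_E,$$

$$\tilde\rho_B=\rho_B+\tau I,\qquad\tilde\rho_E=\rho_E+\tau I,\qquad\Omega=\tilde\rho_B\otimes\tilde\rho_E+I/d.$$

Write $\partial_yu=\sum_a|a\rangle\,\partial_{ya}u$, where $|a\rangle$ lies in a side register that no $W_t$ touches. By Wick's formula, the derivative of $f$ at $\rho$ in direction $Z$ is

$$\Gamma(Z)=\sum_{y,y'}Z_{yy'}\langle\partial_{y'}Q,\partial_yQ\rangle .$$

It satisfies $\Gamma(Z^\dagger)=\overline{\Gamma(Z)}$. We use two bounds on $\Gamma$, proved in Sections 4.2.2 and 4.2.3.

**Lemma 3.** *For flat $\rho$ and traceless $Z$,*

$$|\Gamma(Z)|\le CT^2\|Z\Omega^{1/2}\|_2+CT^{3/2}\big(\|Z_B\tilde\rho_B^{1/2}\|_2+\|Z_E\tilde\rho_E^{1/2}\|_2\big).$$

**Lemma 4.** *Let $\rho$ be flat and block diagonal with respect to the dust of $B$. Suppose its dust block is $\omega_B\otimes w$, with $\operatorname{tr}w\le s\le1$. Let $S$ be a projector in $B_0$ with $S\rho_BS\preceq\tau S$. Let $E'\subseteq\operatorname{supp}w$ be a $w$-invariant subspace of dimension $r$.*

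*Suppose $Z$ maps $\operatorname{ran}S\otimes E'$ into $B_0\otimes E$, vanishes on the orthogonal complement, and satisfies*

$$\|Z\|\le\frac1d,\qquad\operatorname{tr}_B(Z^\dagger Z)\preceq\kappa w,\qquad s\kappa\le\min\Big\{\frac1d,\frac2{rT}\Big\}.$$

*Then $|\Gamma((1-\mathcal R_B)Z)|\le(CT/\sqrt d+o(1))/\sqrt s$.*

*Proof of Theorem 3.* Let $\rho,\sigma$ be the states of $\mathcal E,\mathcal F$ from Section 2.1, and let $\delta=\operatorname{sd}(\mathcal E,\mathcal F)$. Rotating outputs and environments does not affect $p$, so we may assume that all four marginals are diagonal and sorted.

Let $P_B$ project onto the coordinates where $\rho_B$ or $\sigma_B$ exceeds $\tau$, and put $S_B=I_{B_0}-P_B$. Define $P_E,S_E$ likewise. Both $P_B$ and $P_E$ have rank at most $2/\tau$. Set

$$\Pi_1=P_B\otimes P_E,\quad\Pi_2=S_B\otimes P_E,\quad\Pi_3=P_B\otimes S_E,\quad\Pi_4=S_B\otimes S_E .$$

For every flat covariance we have $\operatorname{tr}(P_B\tilde\rho_B)\le3$ and $\operatorname{tr}(P_E\tilde\rho_E)\le3$. Hence every $Z=Z\Pi_1$ satisfies

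$$\|Z\Omega^{1/2}\|_2^2\le9\|Z\|^2+\|Z\|_2^2/d.\tag{2}$$

**Replacing small eigenspaces by dust.** Put $\rho_{ab}=\Pi_a\rho\Pi_b$, so that $\|\rho_{ab}\|\le1/d$ and $\|\rho_{ab}\|_2^2\le1/d$. Define the flat state

$$\rho^\circ=\rho_{11}+\mathcal R_B\rho_{22}+\mathcal R_E\rho_{33}+\mathcal R_B\mathcal R_E\rho_{44}.$$

We bound $\Gamma(\rho-\rho^\circ)$ at the covariance $(1-s)\rho+s\rho^\circ$, for $0<s<1$. Its $B$-dust block is $\omega_B\otimes w$, where

$$w=s\big(\operatorname{tr}_B\rho_{22}+\operatorname{tr}(\rho_{44})\,\omega_E\big).$$

Let $\mathcal C=(1-\mathcal R_B)(1-\mathcal R_E)$. Every $\mathcal CZ$ has zero partial traces, and $\mathcal C$ fixes every matrix with zero partial traces. Both $\rho_{32}$ and $\sum_{a\ne b}\rho_{ab}$ have zero partial traces. Therefore

$$\begin{aligned}\rho-\rho^\circ={}&\sum_{a\ne b}\mathcal C\rho_{ab}+\mathcal C\rho_{44}+(1-\mathcal R_B)(\rho_{22}+\mathcal R_E\rho_{44})\\&+(1-\mathcal R_E)(\rho_{33}+\mathcal R_B\rho_{44}),\end{aligned}$$

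and $\mathcal C\rho_{32}=(1-\mathcal R_B)\rho_{32}$. Up to adjoints and mirror images, there are three kinds of terms.

1. *$\mathcal C\rho_{ab}$ with $b\in\{1,4\}$.* This differs from $\rho_{ab}$ by $o(1)$ in Frobenius norm. We have $\|\rho_{ab}\Omega^{1/2}\|_2\le C/d$, by (2) when $b=1$ and by $\Pi_4\Omega\Pi_4\preceq(4\tau^2+1/d)\Pi_4$ when $b=4$. Lemma 3 bounds the contribution by $CT^2/d+o(1)$.

2. *$(1-\mathcal R_B)Z$ with $Z=\rho_{22}$ or $\rho_{32}$.* Here $Z^\dagger Z\preceq\rho_{22}/d$. Lemma 4 applies with $E'=\operatorname{supp}\operatorname{tr}_B\rho_{22}$, $r\le2/\tau$ and $\kappa=1/(sd)$.

3. *$(1-\mathcal R_B)Z$ with $Z=\chi\otimes\omega_E$, where $\chi=\operatorname{tr}_E\rho_{44}\preceq\tau S_B$.* If $\chi\ne0$, Lemma 4 applies with $E'$ the dust of $E$, $r=N$ and $\kappa=\tau/(sN)$.

Since $s^{-1/2}$ is integrable,

$$|f(\rho)-f(\rho^\circ)|\le CT/\sqrt d+o(1).\tag{3}$$

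The same holds for $\sigma$ and the analogous state $\sigma^\circ$.

**Comparing what remains.** Let $Z=\rho^\circ-\sigma^\circ$. Up to $o(1)$ in Frobenius norm,

$$Z=\Pi_1(\rho-\sigma)\Pi_1,\quad Z_B=P_B(\rho_B-\sigma_B),\quad Z_E=P_E(\rho_E-\sigma_E).$$

Along the segment from $\sigma^\circ$ to $\rho^\circ$, inequality (2) gives $\|Z\Omega^{1/2}\|_2\le C/d+o(1)$. The two marginal norms in Lemma 3 are at most $\sqrt3\,\delta+o(1)$. Thus

$$|f(\rho^\circ)-f(\sigma^\circ)|\le CT^2/d+CT^{3/2}\delta+o(1).$$

Combine this with (3) and Lemma 2, and let $N\to\infty$. ∎

#### 4.2.1 Derivatives of an adaptive algorithm

Call a unit vector $n\in B$ *rare* if $\langle n|\rho_B|n\rangle\le1/d$, and likewise in $E$. The vector $\star$ and all dust vectors are rare.

**Lemma 5.** *Let $D$ be a differential operator that kills constants and does not raise degrees. It may create side registers. Put $\Lambda_t=D(GQ_t)-G\,DQ_t$. Then, for every $t\le T$,*

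$$\|DQ_t\|\le C\max_{t'<T}\big(\sqrt T\|\Lambda_{t'}\|+T\|G^*\Lambda_{t'}\|\big).$$

*Moreover, a "rare term" $\Lambda=|n\rangle\otimes v$, with $n$ a rare vector in the output register $B$ or $E$, satisfies $T\|G^*\Lambda\|\le\sqrt{2T}\|\Lambda\|$.*

*Proof.* Let $x_t=\|DQ_t\|$, so that $x_0=0$. Since $DQ_{t+1}=W_{t+1}(G\,DQ_t+\Lambda_t)$,

$$x_{t+1}^2\le(1+\tau)\big[(1+\tau)x_t^2+2x_t\|G^*\Lambda_t\|+\|\Lambda_t\|^2\big].$$

Bound the middle term by $x_t^2/T+T\|G^*\Lambda_t\|^2$ and iterate, using $\tau\le1/T$.

For the last claim, Lemma 1(iii) gives $\|\langle n|Gu\|\le\sqrt{2\tau}\|u\|$. Take adjoints. ∎

Define

$$L_{nj}=\sum_{m,a}G_{jm,a}\,\partial_{nm,a},$$

and let $R_{nl}$ be its mirror image on $E$. These operators satisfy

$$L_{nj}G=(|n\rangle\langle j|\otimes I)G,\qquad\partial_{ik}L_{nj}=L_{nj}\partial_{ik}+\delta_{ij}\partial_{nk}.\tag{4}$$

Abbreviate $L_j=L_{\star j}$ and $R_l=R_{\star l}$. Applying (4) twice gives

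$$\partial_{ik}L_jR_l=L_jR_l\partial_{ik}+\delta_{kl}L_j\partial_{i\star}+\delta_{ij}R_l\partial_{\star k}+\delta_{ij}\delta_{kl}\partial_{\star\star}.\tag{5}$$

**Lemma 6.** *Let $n,n'\in B$ be rare. For all $t\le T$ and all coefficients $c$ (a row vector in (b) and (d), a matrix in (c) and (e)):*

- (a) $\|\sum c_y\partial_yQ_t\|\le C\sqrt T\,\|c\|$;
- (b) $\|\sum c_jL_{nj}Q_t\|\le C\sqrt T\,\|c\tilde\rho_B^{1/2}\|$;
- (c) $\|\sum c_{y,j}L_{nj}\partial_yQ_t\|\le CT\,\|c\tilde\rho_B^{1/2}\|_2$;
- (d) $\|\sum c_{jl}L_jR_lQ_t\|\le CT\,\|c\Omega^{1/2}\|$;
- (e) $\|\sum c_{y,jl}L_jR_l\partial_yQ_t\|\le CT^{3/2}\|c\Omega^{1/2}\|_2$;
- (f) $\sum_j\|L_{nj}\partial_{n'l}Q_t\|^2\le CT^2$ *for every unit vector $l\in E$.*

*Proof.* Each part applies Lemma 5. Let $\check Q_t$ be $Q_t$ with its register $A$ renamed as the side register, so that $\partial_y(GQ_t)=G\partial_yQ_t+|y\rangle\check Q_t$.

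(a) Here $\Lambda_t=|c\rangle\check Q_t$. Its norm is at most $C\|c\|$, and Lemma 1(i) gives $\|G^*\Lambda_t\|\le C\sqrt\tau\|c\|$.

(b) Here $\Lambda_t=|n\rangle\sum_jc_j\langle j|GQ_t$ is a rare term. Lemma 1(iii) bounds its norm by $C\|c\tilde\rho_B^{1/2}\|$.

(c) Put $\gamma=\|c\tilde\rho_B^{1/2}\|_2$. We have $\Lambda_t=\Lambda'+\Lambda''$, where

$$\Lambda'=|n\rangle\sum c_{y,j}\langle j|G\,\partial_yQ_t,\qquad\Lambda''=\sum c_{y,j}|y\rangle L_{nj}\check Q_t .$$

The first is a rare term. Both have norm at most $C\sqrt T\gamma$: use Lemma 1(iii) and (a) for the first, and (b) for the second. By (4), up to renaming registers,

$$G^*\Lambda''=\sum(\rho c)_{y,j}L_{nj}\partial_yQ_t+\sum_kh_k\partial_{nk}Q_t,\qquad h_k=\sum_j(\rho c)_{jk,j}.$$

Cauchy–Schwarz gives $\|h\|^2\le\|\rho\|_2^2\|c\|_2^2\le\gamma^2/T$. By (a), the second sum has norm at most $C\gamma$.

Let $C_*$ be the best constant in (c) for the present algorithm and covariance. It is finite because $\tilde\rho_B\succ0$. The first sum has norm at most $C_*T\gamma/d$. Lemma 5 now gives $C_*\le C+CC_*T/d$, so $C_*\le2C$ when $c_0$ is small.

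(d) The product rule gives three rare terms:

$$\Lambda_t=\sum c_{jl}\big(|\star\rangle\langle j|_BG\,R_lQ_t+|\star\rangle\langle l|_EG\,L_jQ_t+|\star\star\rangle\langle jl|G\,Q_t\big).$$

By Lemma 1(iii) and (b), the first two have norm at most $C\sqrt T\|c(\tilde\rho_B\otimes\tilde\rho_E)^{1/2}\|$. Taking $Y_1=Y$ in Lemma 1(iii) bounds the third by $C\sqrt\tau\|c\|$. All three are at most $C\sqrt T\|c\Omega^{1/2}\|$.

(e) Put $\gamma=\|c\Omega^{1/2}\|_2$. The same three rare terms appear, with $\partial_yQ_t$ in place of $Q_t$. By Lemma 1(iii), (c) and (a), their norms are at most $CT\gamma$. The remaining term is

$$\Lambda''=\sum c_{y,jl}|y\rangle L_jR_l\check Q_t,$$

which has norm at most $CT\gamma$ by (d).

Expand $G^*\Lambda''=\sum(\rho c)_{y,jl}\partial_yL_jR_lQ_t$ using (5). The first resulting sum is the expression in (e) with $\rho c$ in place of $c$, and it is absorbed as in (c). The other three have coefficients $(\rho c)_B$, $(\rho c)_E$ and $\operatorname{tr}(\rho c)$. Cauchy–Schwarz gives

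$$\|(\rho c)_E\,\tilde\rho_E^{1/2}\|_2\le\|\rho\|_2\,\|c(I\otimes\tilde\rho_E^{1/2})\|_2\le\gamma/\sqrt T,$$

together with its mirror image and $|\operatorname{tr}(\rho c)|\le\gamma$. By (c) and (a), these three sums have norm at most $C\sqrt T\gamma$. Lemma 5 gives the claim.

(f) Store $j$ in a side register. For $D=\sum_j|j\rangle L_{nj}$, the vector $\Lambda_t$ is a rare term of norm $\|GQ_t\|\le C$. Hence $\sum_j\|L_{nj}Q_t\|^2\le CT$.

For $D=\sum_j|j\rangle L_{nj}\partial_{n'l}$, the vector $\Lambda_t$ consists of two rare terms. Their norms are $\|G\partial_{n'l}Q_t\|$ and $(\sum_j\|L_{nj}Q_t\|^2)^{1/2}$, and both are at most $C\sqrt T$. ∎

#### 4.2.2 Proof of Lemma 3

Differentiate the symmetry in Lemma 2(2) and extend complex-linearly. This shows that $L_{nj}$ acts on $Q$ as a constant operator, whose adjoint is the operator by which $L_{jn}$ acts. The same holds for $R$, and the two families commute. Constant operators commute with derivatives, so

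$$\langle\partial_{y'}Q,\partial_yL_{nj}Q\rangle=\langle\partial_{y'}L_{jn}Q,\partial_yQ\rangle,\tag{6}$$

and similarly

$$\langle\partial_{\star\star}Q,\partial_yL_jR_lQ\rangle=\langle\partial_{\star\star}L_{j\star}R_{l\star}Q,\partial_yQ\rangle .$$

All entries of $G$ with an index $\star$ vanish almost surely. Thus (4) and its mirror image give $\partial_{\star\star}L_{j\star}R_{l\star}Q=\partial_{jl}Q$ almost surely.

Multiply by $Z_{y,jl}$, sum, and apply (5). Since $Z$ is traceless,

$$\Gamma(Z)=\Big\langle\partial_{\star\star}Q,\ \sum Z_{y,jl}L_jR_l\partial_yQ+\sum(Z_B)_{ij}L_j\partial_{i\star}Q+\sum(Z_E)_{kl}R_l\partial_{\star k}Q\Big\rangle .$$

Cauchy–Schwarz and Lemma 6(a), (c), (e) finish the proof. ∎

#### 4.2.3 Proof of Lemma 4

Work in an eigenbasis of $w$, with eigenvalues $w_m$. Throughout, $n,n'$ range over the dust of $B$, the indices $j,j'$ over $\operatorname{ran}S$, and $l,l'$ over $E'$. Then $\nabla_{nm,a}=(w_m/N)\partial_{nm,a}$, and $S\tilde\rho_BS\preceq2\tau S$.

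Put $K=Z(I\otimes w^{-1})$ and $k=\|K(I\otimes w^{1/2})\|_2$. The hypotheses give

$$\|Z\|_2^2\le s\kappa\le\frac1d,\qquad k^2\le\kappa r,\qquad\tau\kappa r\le\frac2{sd}.\tag{7}$$

**Reduction to one operator.** For $y=(i,m)$, equations (4) and (6) give

$$\begin{aligned}&\langle\partial_{jl}Q,\partial_yQ\rangle-\delta_{ij}\langle\partial_{nl}Q,\partial_{nm}Q\rangle\\&\qquad=\langle\partial_{nl}Q,L_{nj}\partial_yQ\rangle-\langle L_{jn}\partial_{nl}Q,\partial_yQ\rangle .\end{aligned}$$

Multiply by $Z_{y,jl}$, sum, and average over $n$. The left side becomes $\Gamma((1-\mathcal R_B)Z)$.

The last term contributes $o(1)$. Indeed, the product rule bounds every second derivative $\partial_{y'}\partial_yQ$ by $CT^2$. The coefficients of $L_{jn}$ are dust entries, so Lemma 1(ii) gives $\|L_{jn}\partial_{nl}Q\|=O(N^{-1/2})$. Also $\sum_{j,l}\|Z|jl\rangle\|\le\sqrt{dr}\,\|Z\|_2\le\sqrt{2d}$.

In the other term, integrate $\partial_{nl}$ by parts. This yields

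$$\Gamma((1-\mathcal R_B)Z)=\langle Q,DQ\rangle+o(1),\qquad D=\sum K_{y,jl}\,G_{nl,a}L_{nj}\partial_{ya}.$$

By Lemma 5, it suffices to prove

$$\|\Lambda_t\|^2\le\frac{CT}{sd},\qquad\|G^*\Lambda_t\|\le\frac{CT/d+o(1)}{\sqrt s}.\tag{8}$$

The product rule gives $\Lambda_t=\Lambda'+\Lambda''$, where

$$\Lambda'=\sum_{n,j}|n\rangle\langle j|G\,\xi_{nj},\qquad\xi_{nj}=\sum_{l,a}G_{nl,a}u_{jla},\qquad u_{jla}=\sum_yK_{y,jl}\partial_{ya}Q_t,$$

$$\Lambda''=\sum_y|y\rangle\sum_{n,l,a}G_{nl,a}\sum_jK_{y,jl}L_{nj}Q_t^a .$$

**The norm of $\Lambda'$.** By Lemma 6(a), the quantity $\Sigma=\sum w_l\|u_{jla}\|^2$ is at most $CTk^2$. Apply Lemma 1(ii) to the $\xi_{nj}$. The direct terms add up to $\Sigma$. By Lemma 1(i), the exchange terms add up to at most

$$\sum\frac{w_lw_{l'}}{N^2}\|\partial_{nl',a'}u_{jla}\|^2\le\frac TN\Sigma\le\Sigma .$$

Lemma 1(iii) and (7) now give $\|\Lambda'\|^2\le4\tau\Sigma\le CT/(sd)$.

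**The norm of $\Lambda''$.** Apply Lemma 1(ii) for each $y$. By Lemma 6(b), the direct terms add up to at most $CT\tau k^2\le CT/(sd)$.

Dust derivatives commute with $L_{nj}$. The exchange terms therefore add up to the average over $n,n'$ of

$$\sum_{j,l,j',l'}(Z^\dagger Z)_{jl,j'l'}\sum_{a,a'}\big\langle L_{nj}\partial_{n'l',a'}Q_t^a,\ L_{n'j'}\partial_{nl,a}Q_t^{a'}\big\rangle .$$

The inner sum is the entry $(jl',j'l)$ of $M_1^\dagger M_2$, where $M_1$ and $M_2$ have the displayed vectors, stacked over $a,a'$, as their columns. Lemma 6(c) gives $\|M_1\|\le CT\sqrt\tau$, and Lemma 6(f) gives $\|M_2\|_2\le CT\sqrt r$. Also $\|Z^\dagger Z\|_2\le\sqrt{s\kappa}/d$.

By Cauchy–Schwarz and (7), the exchange terms are at most

$$CT^2\sqrt{\tau rs\kappa}/d\le CT^2d^{-3/2}\le CT/d .$$

This proves the first half of (8).

**The norm of $G^*\Lambda'$.** Its component $b\in A$ is

$$\sum_{n,j,m}\frac{w_m}N\langle jm|G\,\partial_{nm,b}\xi_{nj}.$$

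When the derivative falls on $G_{nl,a}$, we obtain $\sum Z_{y,jl}\langle jl|G\,\partial_{yb}Q_t$. By Lemmas 1(iii) and 6(a), these components have total norm at most $C\sqrt{\tau T}\|Z\|_2\le CT/d$.

When it falls on $u_{jla}$, Lemma 1(iii), (ii) and (i) bound the total squared norm by

$$2\tau(T+1)\sum\frac{w_m^2w_l}{N^3}\|\partial_{nm,b}u_{jla}\|^2\le\frac{2\tau T(T+1)\Sigma}{N^2}=\frac{o(1)}s .$$

**The norm of $G^*\Lambda''$.** The matrix $\rho K$ has no rows in the dust of $B$. So the derivatives in $G^*$ commute with $G_{nl,a}$, and Lemma 1(ii) gives

$$\|G^*\Lambda''\|^2\le\frac{T+1}N\sum_{n,l}w_l\Big\|\sum_{y,j}(\rho K)_{y,jl}\,\partial_yL_{nj}Q_t\Big\|^2 .$$

Commute $\partial_y$ past $L_{nj}$ using (4), and put $h=\operatorname{tr}_B(\rho K)$. By Lemma 6(c) and (a), the right side is at most

$$CT\big(T^2\tau k^2/d^2+T\|hw^{1/2}\|_2^2\big).$$

Row $m$ of $hw^{1/2}$ is $\sum_j\langle jm|\rho\,Z(|j\rangle\otimes w^{-1/2})$. The matrices $Z(|j\rangle\otimes w^{-1/2})$, stacked over $j$, have squared operator norm at most $\kappa$. Hence

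$$\|hw^{1/2}\|_2^2\le\kappa\|\rho\|_2^2\le\frac1{sd^2}.$$

Together with (7), this gives $\|G^*\Lambda''\|^2\le CT^2/(sd^2)$, which completes (8). ∎

### 4.3 Invariant problems

**Theorem 4.** *An invariant problem with gap $\delta$ requires $\Omega(\min\{\sqrt d,\delta^{-2/3}\})$ coherent queries and $\Omega(\sqrt d)$ incoherent queries.*

*Proof.* A correct algorithm has $p(\mathcal E)-p(\mathcal F)\ge1/3$ for all $\mathcal E\in\mathsf{Yes}$ and $\mathcal F\in\mathsf{No}$. Theorem 3 gives the coherent bound.

For incoherent access, let $\mathcal D$ be the completely depolarizing channel. The proof of [1, Theorem 4] shows that, for $T^2\le d/2$, the transcripts under a Haar-random $\mathcal U$ and under $\mathcal D$ are within total variation distance $T^2/d$.

Any fixed channel $\mathcal E$ can be absorbed into state preparation, and $\mathcal D\mathcal E=\mathcal D$. So the same bound holds for $\mathcal U\mathcal E$ and $\mathcal D$. Applying it to one channel from each set gives $1/3\le2T^2/d$. ∎

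If the two sets are a constant distance apart, tomography of $\mathfrak J(\mathcal E)$ solves the problem with $O(d^4)$ queries [18]. With Theorems 1 and 4, this proves the classification in Section 1.1.

## 5 Consequences for benchmarking

We first describe all invariant figures of merit whose cost does not grow with the dimension.

**Theorem 5.** *Let $\phi_d$ be invariant functions from $d$-dimensional channels to $[0,1]$. The following are equivalent.*

1. *For every $\epsilon>0$ there is a $T$ such that, for all large $d$, $T$ coherent queries estimate $\phi_d$ to within $\epsilon$ with probability $2/3$.*
2. *For every $\epsilon>0$ there is a $k$ such that, for all large $d$, $\phi_d$ is uniformly within $\epsilon$ of a polynomial in*
$$\operatorname{tr}\mathfrak J(\mathcal E)^j,\qquad\operatorname{tr}\mathcal E(I/d)^j\qquad(2\le j\le k).$$
*The polynomial may depend on $d$, but its degree and the magnitudes of its coefficients are at most $k$.*

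*Proof.* Cyclic-shift tests estimate these moments at a cost independent of $d$. Hence (2) implies (1).

Assume (1). If two values of $\phi_d$ differ by more than $2\epsilon$, the estimator distinguishes the corresponding orbits. By Theorem 3, there is $\delta>0$ such that, for all large $d$,

$$\operatorname{sd}(\mathcal E,\mathcal F)<\delta\quad\Longrightarrow\quad|\phi_d(\mathcal E)-\phi_d(\mathcal F)|\le2\epsilon .$$

Let $\mathcal K$ be the set of nonnegative nonincreasing sequences with sum at most one. It is compact in $\ell_\infty$. On $\mathcal K^2$, define

$$\psi_d(x)=\min\Big\{1,\ \inf_{\mathcal E}\big[\phi_d(\mathcal E)+\|x-(\alpha(\mathcal E),\beta(\mathcal E))\|_\infty/\delta\big]\Big\}.$$

This function is $1/\delta$-Lipschitz, and it is within $2\epsilon$ of $\phi_d$ at the spectra of every channel.

The power sums of order at least two are continuous on $\mathcal K$ and separate its points. By the Arzelà–Ascoli and Stone–Weierstrass theorems, one finite list of polynomials in them approximates every $\psi_d$ to within $\epsilon$. Since $\epsilon$ is arbitrary, (2) follows. ∎

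Theorem 3 also reduces lower bounds to finding two channels with the same spectra. We illustrate this with *mixed-unitary* channels, the convex combinations of unitary channels.

**Theorem 6.** *For $d\ge3$, distinguishing mixed-unitary channels from channels at distance at least $1/5$ from all of them requires $\Omega(\sqrt d)$ coherent queries. This holds even if the channel is promised to be unital with Kraus rank at most three.*

*Proof.* Write $d=3m+q$ with $0\le q\le2$. Let $(A_i)_{jk}=\varepsilon_{ijk}/\sqrt2$, for $i=1,2,3$, be the antisymmetric Kraus operators of the Landau–Streater channel [19]. Define $\mathcal F$ by the Kraus operators

$$K_i=(A_i\otimes I_m)\oplus I_q/\sqrt3 .$$

This channel is unital. Since $\operatorname{tr}(K_i^\dagger K_j)=m\delta_{ij}+q/3$, its nonzero Jamiołkowski eigenvalues are $m/d$, $m/d$ and $(m+q)/d$. Let $\mathcal E$ mix three Weyl–Heisenberg unitaries with these weights. Then $\operatorname{sd}(\mathcal E,\mathcal F)=0$.

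An antisymmetric $3\times3$ matrix is singular, so every $K$ in the span of the $K_i$ has rank at most $d-m$. For every unitary $U$ it follows that

$$|\operatorname{tr}(U^\dagger K)|^2\le(d-m)\|K\|_2^2 .$$

Thus the Jamiołkowski state of any mixed-unitary channel has weight at most $1-m/d$ on the support of $\mathfrak J(\mathcal F)$. So $\mathcal F$ is at distance at least $m/d\ge1/5$ from all such channels. Apply Theorem 4 to the orbits of $\mathcal E$ and $\mathcal F$. ∎
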